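\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\PE}{\textsc{Preference Elicitation}}
\newcommand{\HE}{\textsc{Hidden Tree Elicitation}}
\newcommand{\CW}{\textsc{Weak Condorcet Winner}}
\newcommand{\PP}{\mathcal P}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_2}

\title{\bf Optimal Elicitation for Preferences Single Peaked on\\ Known and Hidden Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn how $n$ voters rank $m$ candidates, one can ask them to compare two candidates at a time. Dey and Misra showed that $O(mn\log k)$ comparisons suffice when the preferences are single peaked on a given tree with path cover number $k$. We remove the assumption that the tree is given, and determine the resulting query complexity for every tree up to a constant number of queries per voter and candidate. It equals
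\[
 \sum_{v}\min\Big\{n\log m,\ \log m+n\log\frac{m}{s_v}\Big\}\pm O(mn),
\]
where $s_v$ is the size of the subtree below $v$ under an arbitrary rooting. One deterministic polynomial time algorithm attains this bound for all trees and all $n$, questioning the voters one after another. The lower bound holds even for randomized algorithms that know the shape of the tree and may return to earlier voters. We then determine the deterministic query complexity of finding a weak Condorcet winner on every given tree. It is $\Theta(n\Delta+\sigma)$, where $\Delta$ is the maximum degree and $\sigma$ is the edge ranking number. In particular, the earlier bound of $O(nk\log m)$ improves to $O(nk+\log m)$.
\end{abstract}

\section{Introduction}

Before a group of agents can reach a joint decision, someone has to find out what they want. With many candidates on offer, it is natural to do this through \emph{comparison queries}, each asking one voter which of two candidates she prefers. For unrestricted preferences this amounts to sorting, and costs about $m\log m$ queries for each of the $n$ voters, where $m$ is the number of candidates.

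Structured preferences can be cheaper. Conitzer~\cite{Con} showed that a vote that is single peaked on a line can be elicited with $O(m)$ queries, provided that either the line or one other vote is known. Demange~\cite{Dem} introduced the larger domain of preferences single peaked on a tree, which still guarantees a weak Condorcet winner. For this domain, Dey and Misra~\cite{DM} proved that $O(mn\log k)$ queries suffice if the tree is given and can be partitioned into $k$ paths, and that some such trees require this many.

This leaves two issues. First, the path cover number can overstate the difficulty of a tree. Second, and more seriously, an elicitor who does not know the preferences may well not know the tree behind them. On a line, Conitzer's result says that sorting the first vote makes up for this ignorance. We shall see that trees behave differently: some parts of a tree begin to save queries only after many voters have been heard. We find the cost for every tree and every number of voters, including its leading constant.

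\subsection{Our Contributions}

Root a tree $T$ on $m$ vertices anywhere, and let $s_v$ be the number of descendants of $v$, including $v$. With logarithms to base two, put
\[
 H(T)=\sum_v\log\frac m{s_v},\qquad
 F(T,n)=\sum_v\min\Big\{n\log m,\ \log m+n\log\frac m{s_v}\Big\}.
\]
The choice of root affects these quantities only by $O(m)$ and $O(mn)$ respectively. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Problem & Upper bound in \cite{DM} & Complexity for every tree\\\hline\hline
Elicitation, given tree & $O(mn\log k)$ & $nH(T)\pm O(mn)$ [Observation~\ref{obs:known}]\\\hline
Elicitation, hidden tree & --- & $F(T,n)\pm O(mn)$ [Theorems~\ref{thm:ub} and \ref{thm:lb}]\\\hline
Weak Condorcet winner, given tree & $O(n\min\{m,k\log m\})$ & $\Theta(n\Delta+\sigma(T))$ [Theorems~\ref{thm:cwub} and \ref{thm:cwlb}]\\\hline
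\end{tabular}
\caption{Query complexity bounds. Here $k$ is the path cover number, $\Delta$ the maximum degree and $\sigma(T)$ the edge ranking number. The query bound in the first row also follows from known results on sorting, and is included for comparison.}\label{tab}
\end{table}

\begin{itemize}
\item Our main result is a deterministic polynomial time algorithm that elicits any profile single peaked on a tree $T$ with $F(T,n)+O(mn)$ queries [Theorem~\ref{thm:ub}]. It is told nothing about $T$ or $n$, and it finishes with each voter before meeting the next.

\item For every $T$ and $n$, at least $F(T,n)-O(mn)$ queries are necessary, even if only the placement of the candidates on $T$ is hidden [Theorem~\ref{thm:lb}]. Our algorithm is always optimal up to a constant factor. It is optimal up to a factor $1+o(1)$ whenever $H(T)/m\to\infty$ or $n=o(\log m)$.

\item Over trees with path cover number at most $k$, the worst case complexity is
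\[
 m\cdot\min\{n\log m,\ \log m+n\log k\}\pm O(mn)
\]
[Corollary~\ref{cor:k}]. So the bound of \cite{DM} holds with leading constant one and without the tree, at a one-time cost of $m\log m$. For $k=\sqrt m$, two voters cost $2m\log m\pm O(m)$, as they would with no structure at all. Each further voter adds $\frac12m\log m$ to the main term.

\item On a given tree, $\Theta(n\Delta+\sigma(T))$ queries are necessary and sufficient for finding a weak Condorcet winner deterministically [Theorems~\ref{thm:cwub} and~\ref{thm:cwlb}]. On a complete binary tree this is $\Theta(n+\log m)$, where the bounds of \cite{DM} give $O(mn)$.
\end{itemize}

\subsection{Related Work}

The closest predecessors are \cite{Con,DM}, but the literature on sorting also has consequences for our problem. Once the tree and a voter's peak are known, her vote is a linear extension of a known partial order. Algorithms for sorting under partial information \cite{Fre,CFJJM,HHI} therefore already give optimal bounds for each given tree; see also Berendsohn~\cite{Ber} on tree orders.

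For hidden trees, two general tools apply. Fredman~\cite{Fre} showed that an order on $N$ elements from a known family $\Gamma$ can be found by weighted insertion with $\log|\Gamma|+2N$ comparisons. Applied to concatenated votes, this identifies the query complexity with the logarithm of the number of possible profiles, up to $2mn$. It neither evaluates that number nor supplies an efficient algorithm. Alternatively, one can sort the first vote and use it as the input order for an adaptive sorting algorithm \cite{LP,BN}. Van der Hoog, Rotenberg and Rutschmann~\cite{HRR} show that insertion into the dictionary of \cite{BCDI} adapts to a hierarchy of measures of presortedness. Together with our Lemma~\ref{lem:tree}(b), their bound gives $O(m\log m+nH(T)+mn)$ queries. This has the right order of magnitude but loses a constant factor. What is new here is the formula $F$, its lower bound, and an efficient algorithm with only additive loss.

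Our algorithm borrows weighted insertion from \cite{Fre}, and the idea of searching near an earlier element from adaptive sorting. Its weight update resembles the forward recursion for hidden Markov models, with an alternation as in matrix scaling~\cite{Sin}.

Finding a Condorcet winner on a tree amounts to finding a median of hidden peaks. On a line, Gao et al.~\cite{Gao} proved a $\Theta(n+\log m)$ bound for finding the extreme values with unary predicates. A recent preprint~\cite{TM} selects an approximate median of hidden thresholds by a walk on a search tree, so we do not claim the method as new for lines. Our algorithm for general trees combines backtracking, as in noisy search~\cite{FRPU}, with the pairing idea of majority voting~\cite{BM} and optimal tree search~\cite{LY,MOW}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:pe} treats elicitation, Section~\ref{sec:cw} treats winners, and Section~\ref{sec:con} lists open questions.

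\section{Preliminaries}\label{sec:pre}

There are $n\ge1$ voters and a set $C$ of $m\ge2$ candidates. A \emph{vote} is a linear order on $C$, its \emph{peak} is its first candidate, and a \emph{profile} is a sequence of $n$ votes. We write $r_i(v)\in\{1,\dots,m\}$ for the position of $v$ in vote $i$. A vote is \emph{single peaked on a tree} with vertex set $C$ if, along every path, the positions first decrease and then increase (either part may be empty). Equivalently, the tree can be rooted so that every parent is preferred to its children; the root is then the peak. A profile is single peaked on a tree if all its votes are. All implied constants are absolute.

\paragraph{Trees.}
The \emph{path cover number} of a tree is the least number of paths that partition its vertices. In a rooted tree, $p(v)$ is the parent of $v$, and a path is \emph{vertical} if it leads from a vertex to one of its descendants. The \emph{level} of $v$ is $j(v)=\lfloor\log s_v\rfloor$. A \emph{strand} is a connected component of the subgraph induced by one level. For any nonnegative vertex weights, a tree has a \emph{centroid}: a vertex whose removal leaves components of at most half the total weight each.

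An \emph{edge query} reveals on which side of a chosen edge a hidden vertex lies. Let $\sigma(T)$ be the least number of adaptive edge queries that always identifies a hidden vertex of $T$. This is the \emph{edge ranking number} of $T$. It cannot increase on passing to a subtree, and an optimal strategy is computable in linear time \cite{LY,MOW}.

\paragraph{Problem Definitions and Known Results.}
In each problem the profile is accessible only through comparison queries, and we count queries in the worst case. A \emph{copy} of $T$ is a tree on $C$ isomorphic to $T$. Let $\PP(T,n)$ be the set of profiles that are single peaked on some copy of $T$.

\begin{definition}[\PE]
The input is a tree on $C$ on which the profile is single peaked. The task is to output the profile.
\end{definition}

\begin{definition}[\HE]
The profile belongs to $\PP(T,n)$, but the copy of $T$ is not supplied. The task is to output the profile.
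\end{definition}

\begin{definition}[\CW]
The input is a tree on $C$ on which the profile is single peaked. The task is to output a candidate to whom no other candidate is preferred by more than $n/2$ voters.
\end{definition}

A sorted list of $t$ candidates has $t+1$ \emph{slots} into which a new candidate may fall. We use the following classical result on searching.

\begin{lemma}[Gilbert and Moore \cite{GM}]\label{lem:search}
Given positive rational weights $w(x)$ on the slots, with sum $Z$, one can insert a candidate in polynomial time with at most $\log(Z/w(x))+2$ comparisons, where $x$ is its correct slot.
\end{lemma}

We also need two counting facts. A rooted tree has $m!/\prod_v s_v$ orders in which parents precede children \cite[Section 5.1.4]{Knu}. The number of partitions of an integer $N$ is at most $\exp(\pi\sqrt{2N/3})$ \cite[Chapter 14]{Apo}.

\section{Results for \PE}\label{sec:pe}

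We begin with the structural facts behind both bounds. Informally, a vertex $v$ is typically ranked within about $m/s_v$ positions of its parent, and there are few strands of high level. For a nonroot vertex $v$, put $d_i(v)=|r_i(v)-r_i(p(v))|$.

\begin{lemma}\label{lem:tree}
Let $T$ be a rooted tree.
\begin{enumerate}
\item[(a)] Moving the root changes $H(T)$ by at most $m\log e$ and $F(T,n)$ by at most $mn\log e$.
\item[(b)] If vote $i$ is single peaked on $T$, with any peak, then $\sum_v s_vd_i(v)\le2m^2$, the sum being over nonroot vertices.
\item[(c)] Every strand is a vertical path. The subtrees below the top vertices of the strands of level $j$ are disjoint. In particular, there are at most $m/2^j$ such strands.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only the sizes on the path between the two roots change. Under either rooting these are distinct integers in $\{1,\dots,m\}$. So the sum of $\log(m/s_v)$ over the path lies between $0$ and $\log(m^m/m!)\le m\log e$. For $F$, note also that the summand of $v$ lies between $\log m$ and $\log m+n\log(m/s_v)$.

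(b) For each vertex $u$, the positions along the path from the root to $u$ decrease and then increase, so their total variation is at most $2m$. Sum over $u$. The edge between $v$ and $p(v)$ is counted $s_v$ times.

(c) A vertex with two children of level $j$ has level greater than $j$, so strands are vertical paths. If a vertex and one of its descendants both have level $j$, so do all vertices between them. Hence the top of one strand of level $j$ is never an ancestor of the top of another. Their subtrees are therefore disjoint, and each has at least $2^j$ vertices.
\end{proof}

For $z>0$, let $\up z=2^{\lceil\log z\rceil}$. Put $\theta=\up{m^{1/n}}$. Call $v$ \emph{large} if $s_v\ge\theta$, and \emph{small} otherwise. The large vertices form a union of strands. For a large vertex, the minimum in $F$ is attained by its second term. For a small vertex we have $s_v<2m^{1/n}$, so the minimum is at least $n\log m-n$. Consequently
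\begin{equation}\label{eq:star}
 F^*:=m\log m+\sum_{v\text{ small}}(n-1)\log m+\sum_{v\text{ large}}n\log\frac m{s_v}
 \quad\text{satisfies}\quad F\le F^*\le F+mn .
\end{equation}

\subsection{Algorithmic Results}

For each \emph{scale} $j\in\{0,\dots,\lfloor\log m\rfloor\}$, define a geometric distribution on the integers $g\ge1$ by
\[
 \kappa_j(g)=\gamma_j(1-\gamma_j)^{g-1},\qquad \gamma_j=2^{j-1}/m\le1/2 .
\]
Since $-\log(1-\gamma)\le2\gamma$ for $0\le\gamma\le1/2$, we have $\log(1/\kappa_{j(v)}(g))\le\log(m/s_v)+2+s_vg/m$. By Lemma~\ref{lem:tree}(b), every set $U$ of nonroot vertices and every vote $i$ single peaked on $T$ satisfy
\begin{equation}\label{eq:gap}
 \sum_{v\in U}\log\frac1{\kappa_{j(v)}(d_i(v))}\le\sum_{v\in U}\log\frac m{s_v}+4m .
\end{equation}

We build each vote by insertion. Suppose that $u$ is in the current list and $v$ is being inserted. Let $g(u,x)\ge1$ be the distance between their positions in the list obtained by putting $v$ in slot $x$. For fixed $u$, each value of $g(u,x)$ occurs for at most two slots. For the correct slot in vote $i$ we have $g(u,x)\le|r_i(u)-r_i(v)|$. As $\kappa_j$ is decreasing, this already handles a given tree.

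\begin{observation}\label{obs:known}
For every tree $T$, the query complexity of \PE{} is $nH(T)\pm O(mn)$ and is at least $n(m-1)$. The upper bound is attained in polynomial time.
\end{observation}

\begin{proof}
For each voter, find her peak with $m-1$ queries and root $T$ there. Insert the other candidates, parents first, using the weights $\kappa_{j(v)}(g(p(v),x))$. These sum to at most two. By Lemma~\ref{lem:search}, \eqref{eq:gap} and Lemma~\ref{lem:tree}(a), the vote costs $H(T)+O(m)$ queries.

Conversely, the number of votes single peaked on $T$ is at least $m!/\prod_v s_v\ge2^{H(T)}e^{-m}$. It is also at least $2^{m-1}$: such a vote can be built from last to first by deleting leaves, with at least two choices in every step but the final one. Since $q$ queries distinguish at most $2^q$ profiles, both lower bounds follow.
\end{proof}

For example, join three equally long paths and about $\sqrt m$ further leaves to one center. The path cover number is $\Theta(\sqrt m)$, and $\Omega(m)$ vertices must be deleted to leave a path, so the bounds in \cite{DM} give $O(mn\log m)$. However, $H(T)=O(m)$.

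When the tree is hidden, we know neither the parent nor the level of a candidate. We therefore keep a weight $A_j(u,v)=A_j(v,u)$ for every pair of candidates and every scale. It expresses how plausible it is that $u$ and $v$ are consecutive on a strand of level $j$. Guessing a scale afresh for each candidate would waste about $m\log\log m$ queries, so a candidate $v$ inherits scale weights $q_j(v)$ from the candidates that predicted it well. Processing a voter needs the \emph{outgoing} weights of each candidate to be normalized, and leaves the \emph{incoming} weights normalized. We therefore reverse the insertion order after every voter.

\paragraph{The algorithm.}
In round $1$, sort the first vote by binary insertion, and set
\[
 A_j(u,v)=\kappa_j(|r_1(u)-r_1(v)|)\qquad\text{for all $j$ and all $u\ne v$}.
\]
In round $i\ge2$, let $<_i$ be the order of the first vote if $i$ is even, and its reverse if $i$ is odd. Start with an empty list, and do the following for each candidate $v$ in the order $<_i$.
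\begin{enumerate}
\item Insert $v$ by querying voter $i$, using Lemma~\ref{lem:search} with the weights
\[
 w_v(x)=\frac1m+\sum_j\sum_{u<_iv}q_j(u)\,A_j(u,v)\,\kappa_j(g(u,x)).
\]
Let $x_v$ be the slot found, and put $W^i_v=\up{w_v(x_v)}$.
\item For all $j$ and all $u<_iv$, compute
\begin{gather*}
 a_j(u,v)=\frac{q_j(u)\,A_j(u,v)\,\kappa_j(g(u,x_v))}{W^i_v},\\
 q_j(v)=\Big\lceil 2^{-j-1}+\sum_{u<_iv}a_j(u,v)\Big\rceil_2,\qquad
 A'_j(u,v)=\frac{a_j(u,v)}{q_j(v)} .
\end{gather*}
\end{enumerate}
At the end of the round, output the list as vote $i$. Replace $A$ by $A'$, again viewed as a function of unordered pairs.

All slot weights are positive, so the output is correct on every profile. The next two lemmas also hold for every profile. The first reduces the analysis to the numbers $W^i_v$.

\begin{lemma}\label{lem:round}
We always have $A_j(u,v)\le1$ and $2^{-j-1}\le q_j(v)\le4$. Round $i\ge2$ makes at most $\sum_v\log(1/W_v^i)+7m$ queries.
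\end{lemma}

\begin{proof}
For each $v$ we have $\sum_j\sum_{u<_iv}a_j(u,v)\le w_v(x_v)/W^i_v\le1$. Rounding at most doubles a number, so $\sum_jq_j(v)\le4$. The lower bound on $q_j(v)$ holds by definition.

We claim that the weights produced by round $i-1$ satisfy
\begin{equation}\label{eq:inv}
 \sum_{v:\,u<_iv}A_j(u,v)\le1\qquad\text{for all $u$ and $j$}.
\end{equation}
For $i=2$, the candidates after $u$ in the first vote are at distinct distances from $u$, and $\kappa_j$ sums to one. Round $i$ ensures that $\sum_{u<_iv}A'_j(u,v)\le1$ for every $v$. This is \eqref{eq:inv} for $i+1$, because $<_{i+1}$ reverses $<_i$. In particular, every weight is at most one.

Let $Z_v=\sum_xw_v(x)$. There are at most $m$ slots, and $\sum_x\kappa_j(g(u,x))\le2$. Hence
\[
 \sum_vZ_v\le m+2\sum_u\sum_jq_j(u)\sum_{v:\,u<_iv}A_j(u,v)\le9m .
\]
By concavity, $\sum_v\log Z_v\le m\log9\le4m$. Inserting $v$ costs at most $\log(Z_v/W^i_v)+3$ queries, and the lemma follows.
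\end{proof}

The second lemma says that along any subsequence of the first vote, the algorithm does almost as well as if it had been told the subsequence and the best scale for it. The price of not being told appears as the term $i=1$ on the right.

\begin{lemma}\label{lem:chain}
Let $v_1,\dots,v_L$ appear in this order in the first vote, and let $j$ be any scale. Put $K_i=\prod_{h=2}^L\kappa_j(|r_i(v_h)-r_i(v_{h-1})|)$. Then
\[
 \sum_{i=2}^n\sum_{h=1}^L\log\frac1{W^i_{v_h}}\le(n-1)(\log m+j+3)+\sum_{i=1}^n\log\frac1{K_i}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the value of $\prod_{h=2}^LA_j(v_{h-1},v_h)$ after round $i$. Then $\Phi_1=K_1$ and $\Phi_n\le1$. Round $i\ge2$ inserts these candidates in an order $u_1,\dots,u_L$ that is either $v_1,\dots,v_L$ or its reverse. The factors $q_j$ in the update telescope, giving
\[
 \frac{\Phi_i}{\Phi_{i-1}}
 =\frac{q_j(u_1)}{q_j(u_L)}\prod_{h=2}^L\frac{\kappa_j(g(u_{h-1},x_{u_h}))}{W^i_{u_h}}
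 \ge2^{-j-3}K_i\prod_{h=2}^L\frac1{W^i_{u_h}} .
\]
Since $W^i_{u_1}\ge1/m$, we obtain
\[
 \sum_{h=1}^L\log\frac1{W^i_{v_h}}\le\log m+j+3+\log\frac1{K_i}+\log\frac{\Phi_i}{\Phi_{i-1}} .
\]
Sum over $i=2,\dots,n$ and use $\Phi_n/\Phi_1\le1/K_1$.
\end{proof}

Applying this to the strands of the hidden tree gives our main upper bound.

\begin{theorem}\label{thm:ub}
There is a deterministic polynomial time algorithm for \HE{} that makes at most $F(T,n)+O(mn)$ queries on every profile in $\PP(T,n)$, for every $T$ and $n$. It knows neither $T$ nor $n$, and it does not interleave queries to different voters.
\end{theorem}

\begin{proof}
Identify $T$ with a copy on which the profile is single peaked. By Lemma~\ref{lem:tree}(a) we may root it at the peak of the first voter. Round $1$ costs at most $m\log m+m$ queries. By Lemma~\ref{lem:round}, the total is at most
\begin{equation}\label{eq:total}
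 m\log m+7mn+\sum_v\sum_{i=2}^n\log\frac1{W^i_v}.
\end{equation}
A small vertex contributes at most $(n-1)\log m$ to the sum, as $W_v^i\ge1/m$.

Each strand of large vertices, read downwards, is a subsequence of the first vote. Apply Lemma~\ref{lem:chain} to it, with $j$ equal to its level. Its top vertex $v_1$ has $s_{v_1}<2^{j+1}$, so
\[
 (n-1)(\log m+j+3)\le n\log\frac m{s_{v_1}}+n(2j+4).
\]
By Lemma~\ref{lem:tree}(c), the terms $n(2j+4)$ add up to at most $mn\sum_{j\ge0}(2j+4)2^{-j}=12mn$. For each $i$, the sum of $\log(1/K_i)$ over these strands is the left side of \eqref{eq:gap}, where $U$ consists of the large vertices that are not tops of strands. Thus the large vertices contribute at most $n\sum_{v\text{ large}}\log(m/s_v)+16mn$. So \eqref{eq:total} is at most $F^*+23mn$, and \eqref{eq:star} gives the query bound.

Each round uses polynomially many arithmetic operations. The numbers $q_j(v)\in[1/(2m),4]$ and $W_v^i\in[1/m,18m]$ are powers of two. A round therefore multiplies each $A_j(u,v)$ by one value of $\kappa_j$, which has $O(m\log m)$ bits, and by a power of two whose exponent has absolute value $O(\log m)$. Hence all numbers have polynomial length, and the computation can be carried out exactly.
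\end{proof}

\subsection{Lower Bounds}

We now show that $\PP(T,n)$ is large. One cannot simply multiply the number of copies of $T$ by the number of profiles per copy, because a profile may be single peaked on very many copies. Instead we represent a candidate by a point of $\mathbb Z^n$, with one coordinate for each voter, and reserve a separate box for each vertex of $T$. The points then reveal the copy. If the boxes are packed tightly, passing from points to rankings loses only $O(mn)$ bits.

\begin{theorem}\label{thm:lb}
For every tree $T$ and every $n\ge1$,
\[
 \log|\PP(T,n)|=F(T,n)\pm O(mn).
\]
Every algorithm for \HE{} that succeeds with probability at least $1/2$ on each profile in $\PP(T,n)$ has query complexity at least $F(T,n)-O(mn)$. This holds even if it knows $T$ and $n$ and interleaves its queries.
\end{theorem}

\begin{proof}
For each outcome of its random choices, an algorithm making at most $q$ queries is correct on at most $2^q$ profiles. So Theorem~\ref{thm:ub} gives $\log|\PP(T,n)|\le F+O(mn)$, and it remains to prove $\log|\PP(T,n)|\ge F-O(mn)$. If $n=1$, then $|\PP(T,1)|=m!$ and $F=m\log m$, and we are done. Let $n\ge2$. Then $\theta\le m$, so the root is large.

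\emph{Step 1: splitting the vertices into sequences.}
The small vertices form disjoint rooted subtrees, each with fewer than $\theta$ vertices. Collect these subtrees greedily into \emph{groups} of fewer than $2\theta$ vertices, all but at most one having at least $\theta$ vertices. Order each group with parents before children.

Our sequences are the strands of large vertices, read downwards, and the groups. By Lemma~\ref{lem:tree}(c) and $m\le\theta^n$, their number is at most
\begin{equation}\label{eq:few}
 \frac{2m}\theta+\frac m\theta+1\le\frac{4m}\theta\le(4\theta)^{n-1}.
\end{equation}
A strand $P$ of level $j$ gets the side length $\beta_P=\lceil m/2^j\rceil\le2m/2^j$. A group $P$ gets $\beta_P=\lceil m/\theta\rceil\le2m/\theta$. We process the strands by nonincreasing level, and then the groups. The side lengths are nondecreasing in this order.

\emph{Step 2: placing the boxes.}
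We assign a box $B(v)\subset\mathbb Z^n$ to each vertex. Let $\tau(v)$ denote one plus the largest coordinate of any point of $B(v)$. Once the strands have been processed, let $M$ be the maximum of $\tau$ over the large vertices.

Let $P=(v_1,\dots,v_L)$ be the next sequence. Choose $y_P\in4\beta_P\cdot\{0,\dots,4\theta-1\}^{n-1}$ such that $\|y_P-y_Q\|_\infty\ge2\beta_P$ for all earlier sequences $Q$. Distinct choices are at distance at least $4\beta_P$, so each $Q$ excludes at most one of them. By \eqref{eq:few}, a choice remains. Put $t_P=0$ for the strand of the root, $t_P=\tau(p(v_1))$ for any other strand, and $t_P=M$ for a group. In the second case $p(v_1)$ has a higher level than $v_1$, so its box is already defined. With $\mathbf1$ the all-ones vector, set
\[
 B(v_h)=(0,y_P)+\big(t_P+(h-1)\beta_P\big)\mathbf1+\{0,\dots,\beta_P-1\}^n .
\]
The boxes have three properties.

(i) \emph{They are pairwise disjoint.} Boxes of one sequence differ in the first coordinate. If $x$ lies in a box of $P$, then $(x_2-x_1,\dots,x_n-x_1)$ is at distance less than $\beta_P$ from $y_P$. A point in boxes of both $P$ and an earlier $Q$ would thus give $\|y_P-y_Q\|_\infty<\beta_P+\beta_Q\le2\beta_P$.

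(ii) \emph{Every point of $B(v)$ exceeds every point of $B(p(v))$ in each coordinate.} If $p(v)$ is in the sequence of $v$, then $B(v)$ is a translate of $B(p(v))$ by a positive multiple of $\beta_P\mathbf 1$. Otherwise this follows from the choice of $t_P$. Moreover, boxes of large vertices have all coordinates in $[0,M)$, and boxes of small vertices have all coordinates at least $M$.

(iii) \emph{We have $\sum_{v\text{ large}}\tau(v)\le68m^2$ and $\sum_{v\text{ small}}(\tau(v)-M)\le36m^2$.} Indeed, $0<\tau(v_1)-t_P\le16\theta\beta_P$, and $\tau(v_h)-\tau(v_{h-1})=\beta_P$ for $h\ge2$. For a small vertex this gives $\tau(v)-M\le18\theta\beta_P\le36m$. For a large vertex $u$, the number $\tau(u)$ is the sum of these increments over the ancestors of $u$, including $u$. So the increment at $v$ is counted at most $s_v$ times in $\sum_{u\text{ large}}\tau(u)$. A vertex that is not the top of its strand contributes at most $s_v\beta_P\le4m$. The tops of level $j$ have subtree sizes summing to at most $m$, so together they contribute at most $32m^2\theta/2^j$. Summing over the levels with $2^j\ge\theta$ gives a total of at most $4m^2+64m^2$.

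\emph{Step 3: counting.}
Choose a bijection $\varphi$ from the vertices of $T$ to $C$, and a point $X(\varphi(v))\in B(v)$ for every $v$. By (i), different choices give different maps $X:C\to\mathbb Z^n$. A large vertex has $|B(v)|\ge(m/s_v)^n$, and a small one has $|B(v)|\ge(m/\theta)^n\ge2^{-n}m^{n-1}$. So the number of maps is
\[
 m!\prod_v|B(v)|\ge2^{F^*-mn-m\log e}.
\]

Given $X$, let voter $i$ rank the candidates by increasing $i$th coordinate, with ties broken by a fixed order on $C$. By (ii), this profile is single peaked on $\varphi(T)$, and the images of the large vertices come first in every vote. Hence $X$ is determined by the profile and $2n$ multisets: for each $i$, the $i$th coordinates of the large vertices, and the $i$th coordinates of the small vertices reduced by $M$. Each multiset has a fixed cardinality and consists of nonnegative integers whose sum is at most $68m^2$, by (iii). It is therefore specified by a partition of an integer of at most $68m^2$, and there are $2^{O(m)}$ of those.

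So each profile arises from at most $2^{O(mn)}$ maps. Thus $\log|\PP(T,n)|\ge F^*-O(mn)\ge F-O(mn)$.
\end{proof}

The proof of Observation~\ref{obs:known} gives $\log|\PP(T,n)|\ge n(m-1)$, so the algorithm of Theorem~\ref{thm:ub} is within a constant factor of optimal for every tree. Since $F(T,n)\ge\max\{m\log m,nH(T)\}$, the factor tends to one if $n=o(\log m)$ or $H(T)/m\to\infty$. In terms of the path cover number, we obtain the following.

\begin{corollary}\label{cor:k}
Let $1\le k<m$. Over trees with path cover number at most $k$, the worst case query complexity of \HE{} is $m\cdot\min\{n\log m,\ \log m+n\log k\}\pm O(mn)$.
\end{corollary}

\begin{proof}
Such a tree splits into at most $2k$ vertical paths, with $L_1,L_2,\dots$ vertices. Subtree sizes on a vertical path are distinct, so $\prod_vs_v\ge\prod_aL_a!\ge m!/(2k)^m$. Hence $H(T)\le m\log(2ek)$. The upper bound now follows from Theorem~\ref{thm:ub} and $F\le\min\{mn\log m,\ m\log m+nH(T)\}$.

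For the lower bound, take a subdivided star with $k$ legs whose lengths differ by at most one, rooted at its center. Every other vertex has $s_v\le2m/k$. So $F\ge(m-1)(\min\{n\log m,\ \log m+n\log k\}-n)$, and Theorem~\ref{thm:lb} applies.
\end{proof}

\section{\CW}\label{sec:cw}

In this section the tree $T$ is given, and $\Delta$ is its maximum degree. Asking a voter to compare the ends of an edge is an edge query for her peak, so all peaks can be found with $n\sigma(T)$ queries. We show that, to find a winner, the cost $\sigma(T)$ need only be paid a constant number of times.

As in \cite{DM}, the algorithm may assume that $n$ is odd. If $n$ is even, a candidate who wins every pairwise contest among $n-1$ of the voters is a weak Condorcet winner of the whole profile. For odd $n$, direct each edge towards the side containing a majority of the peaks. No vertex has two outgoing edges, so there is a unique sink $c$, and all edges point towards it. For $y\ne c$, a majority of the peaks lie outside the component of $T-c$ containing $y$, and these voters prefer $c$ to $y$. It therefore suffices to find $c$.

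We let the voters take turns in advancing a single search. To make the handover cheap, we keep the boundary of the search region small. For subtrees $R\subseteq S_0$ of $T$, let $\partial R$ be the set of edges of $S_0$ with exactly one end in $R$. Call $R$ a \emph{region} of $S_0$ if $|\partial R|\le\Delta+2$.

\begin{lemma}\label{lem:descend}
Suppose that a voter's peak lies in a region $R$. With at most $2\Delta$ queries to her, one can find a region $R'\subseteq R$ that contains her peak and has $\sigma(R')\le\max\{0,\sigma(R)-\Delta\}$.
\end{lemma}

\begin{proof}
Follow an optimal search strategy for $R$ for $\Delta$ steps, or until it ends. The remaining subtree $R_1$ satisfies the bound on $\sigma$. Each step adds at most one boundary edge, so $|\partial R_1|\le2\Delta+2$. Weight each vertex of $R_1$ by its number of incident boundary edges. Query the at most $\Delta$ edges of $R_1$ at a centroid $z$. If the peak is $z$, take $R'=\{z\}$. Otherwise take the component of $R_1-z$ containing the peak. Its boundary consists of at most $\Delta+1$ edges of $\partial R_1$ and one edge to $z$.
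\end{proof}

If successive voters mostly agree, the search goes deep. If they often disagree, we obtain many pairs of separated peaks, and this lets us stop questioning a constant fraction of the voters.

\begin{theorem}\label{thm:cwub}
There is a deterministic polynomial time algorithm for \CW{} with query complexity $O(n\Delta+\sigma(T))$.
\end{theorem}

\begin{proof}
We maintain a subtree $S$ containing $c$, initially $T$. A voter is \emph{active} if her peak lies in $S$. We know which voters are active, and for every other voter we know the vertex of $S$ nearest to her peak. That vertex determines her answer on every edge of $S$.

To \emph{poll} an edge $e$ of $S$, ask all active voters about it. This reveals the side of $e$ containing $c$, and we restrict $S$ to that side. For each voter whose peak is on the other side, the nearest vertex of $S$ becomes the retained end of $e$. To poll a set of edges, poll in turn those that still lie in $S$. Afterwards $S$ contains none of them.

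We stop when $S$ is a single vertex. If no voter is active, we finish by polling, at no cost. Otherwise we run the following \emph{phase}. Let $S_0$ be the current subtree and $a\ge1$ the number of active voters. Keep a stack whose entries are pairs of a voter and a region of $S_0$ containing her peak. The stack starts empty, and the top region of an empty stack is taken to be $S_0$. For each active voter $i$ in turn, let $R$ be the top region, and ask $i$ about all edges of $\partial R$.
\begin{itemize}
\item If her peak is in $R$, obtain $R'$ from Lemma~\ref{lem:descend} and push $(i,R')$.
\item Otherwise we have found an edge $e\in\partial R$ that separates her peak from $R$, and the stack is nonempty. Pop its top entry $(i',R)$ and record the triple $(i,i',e)$. The peaks of $i$ and $i'$ lie on opposite sides of $e$.
\end{itemize}
At the end there are $h$ entries on the stack and $b$ recorded triples. Each of the $a$ voters occurs exactly once among them, so $a=h+2b$. The regions on the stack are nested, and the one at height $t$ has edge ranking number at most $\max\{0,\sigma(S_0)-t\Delta\}$. The phase ends in one of two ways.

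\emph{Case 1: $b\ge a/4$.} For each triple, put a unit of weight on one end of its edge. Poll the edges of $S_0$ at a centroid $z$. Now $S$ is either $\{z\}$ or lies in a component of $S_0-z$. So for at least $b/2$ triples the recorded edge is not in $S$. For each of them, $S$ lies on one side of that edge, and at least one of its two voters is no longer active. At least $a/8$ voters have become inactive.

\emph{Case 2: $b<a/4$.} Then $h>a/2$. Let $R$ be the region at height $\lceil h/2\rceil$, and poll $\partial R$. Now $S$ is either contained in $R$ or disjoint from it. If it is contained in $R$, then $\sigma(S)\le\max\{0,\sigma(S_0)-a\Delta/4\}$. If it is disjoint from $R$, then the voters at heights $\lceil h/2\rceil,\dots,h$ have become inactive, and there are more than $a/4$ of them.

In a phase, each active voter answers at most $\Delta+2$ boundary queries, $2\Delta$ queries from Lemma~\ref{lem:descend}, and $\Delta+2$ polls. The phase thus costs at most $8a\Delta$ queries. Consider the potential
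\[
 \Delta\cdot(\text{number of active voters})+\sigma(S).
\]
Neither term ever increases. Every phase that does not end with a single vertex lowers the potential by at least $a\Delta/8$. These phases cost at most $64(n\Delta+\sigma(T))$ queries in total, and a final phase costs at most $8n\Delta$. The potential is an integer and each phase takes polynomial time, so the algorithm runs in polynomial time.
\end{proof}

\begin{corollary}\label{cor:cw}
On trees with path cover number $k$, \CW{} can be solved with $O(nk+\log m)$ queries. On trees of bounded degree it can be solved with $O(n+\log m)$ queries.
\end{corollary}

\begin{proof}
Exactly $k-1$ edges lie outside a cover by $k$ paths, so $\Delta\le k+1$. Querying these edges and then searching one path shows that $\sigma(T)\le k-1+\lceil\log m\rceil$. Repeatedly querying the edges at a centroid shows that $\sigma(T)\le\Delta\lceil\log m\rceil$.
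\end{proof}

Dey and Misra give an $\Omega(n\log m)$ lower bound on paths for algorithms that do not interleave voters. Corollary~\ref{cor:cw} shows that this restriction cannot be dropped. Our last result is that Theorem~\ref{thm:cwub} is optimal on every tree. The idea is to choose votes for which every comparison is in effect an edge query.

\begin{theorem}\label{thm:cwlb}
For every tree $T$ and every $n\ge1$, every deterministic algorithm for \CW{} has query complexity at least $\max\{\sigma(T),\ n\Delta/2\}$.
\end{theorem}

\begin{proof}
Give the edges distinct powers of two as lengths, so that no vertex is equally far from two different vertices. Let each voter rank the candidates by increasing distance from her peak. Such votes are single peaked on $T$. For $x\ne y$, the midpoint of the path from $x$ to $y$ lies inside an edge $e(x,y)$. A voter prefers $x$ to $y$ exactly when her peak is on the same side of $e(x,y)$ as $x$. So each comparison is an edge query to one voter.

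If all voters share a peak, it is the only weak Condorcet winner. The algorithm therefore yields a strategy for identifying a hidden vertex by edge queries, and needs at least $\sigma(T)$ queries.

Now let all peaks be at a vertex $z$ of degree $\Delta$, so that the algorithm outputs $z$. Suppose that, for some neighbor $u$ of $z$, fewer than $n/2$ voters receive a comparison with $e(x,y)=zu$. Move the peaks of all other voters to $u$. No answer changes, but a strict majority now prefers $u$ to $z$, a contradiction. Hence each of the $\Delta$ edges at $z$ accounts for at least $n/2$ queries.
\end{proof}

\section{Conclusions and Future Work}\label{sec:con}

We have determined, for every tree, the cost of eliciting a profile when the tree is hidden, up to an additive $O(mn)$. One efficient algorithm achieves it in all cases. We have also determined the deterministic cost of finding a weak Condorcet winner on every given tree, up to a constant factor.

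Our elicitation bounds leave the leading constant open when the complexity is itself $\Theta(mn)$, as it is for many voters on a tree with few leaves. It would also be interesting to find an analogue of $F$ for preferences single peaked on general graphs, and to determine the cost of finding a winner when the tree is hidden or a small error probability is allowed.

\end{document}
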